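\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\AR}{\mathrm{AR}}
\title{The Identification Threshold for Many Weak Instruments with Nonparametric Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how strong a $K$-valued instrument, such as the identity of an examiner, must be for informative inference in a partially linear model with H\"older nuisance functions of $d$ controls. We assume $n$ i.i.d.\ bounded observations, overlap, an additive first stage, and an unknown covariate density as smooth as the nuisances. For every $2\le K\le n$, our upper and lower bounds on the required concentration agree up to constants, apart from a factor $\log^2n$ at one smoothness value. The upper bound uses a new spectral correction: the nuisance bias of the $K$ moments lies near a low-dimensional subspace, which can be learned from closely matched pairs. In the interior of the region where the controls do not raise the threshold, and with $K=o(n)$ growing polynomially and nondegenerate errors, a corrected jackknife Anderson--Rubin test has exact asymptotic size and the oracle detection rate. With $n^{2/3}\le K=o(n)$, outcome smoothness above $d/4$ suffices, however irregularly assignment depends on the controls. With two examiners, $d/2$ is necessary.
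\end{abstract}

\section{Introduction}

Identification-robust inference in partially linear instrumental-variables (PLIV) models is usually built on cross-fitted residuals. Meng (2026) proves uniform validity of the resulting Anderson--Rubin (AR) test for a fixed number of instruments under product-rate conditions on the nuisance learners. That paper also shows that accurate residualization of the instrument costs no concentration in the population.

Its examiner application raises a question that these results leave open. The source of variation there is a categorical variable with many values, which is collapsed into one generated instrument under further rate conditions. With known nuisances, $K$ instruments are informative once the per-observation concentration exceeds a multiple of $\sqrt K/n$ (Mikusheva and Sun, 2022). How much concentration is needed when the nuisances must be learned, and when do flexible controls cost nothing?

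We answer both questions for i.i.d.\ bounded data with overlap, an additive first stage, H\"older nuisances, and a covariate density at least as smooth as the nuisances. Let $b$ be the smoothness of the outcome and treatment nuisances divided by the number of controls $d$. Let $a\ge0$ be the same ratio for the assignment probabilities, and put $s=a+b$. There are three results.

\begin{itemize}
\item \textbf{The identification threshold.} The required concentration is of order
\begin{equation}\label{eq:rate}
C_n^*=\frac{\sqrt K}{n}+n^{-\frac{4s}{1+2s}}
+\min\left\{\Big(\frac{K}{n^2}\Big)^{\frac{2s}{1+4a}},\ \Big(\frac{\sqrt K}{n^2}\Big)^{\frac{2s}{1+2s}}\right\},
\end{equation}
up to a factor $\log^2n$ when $b=1/4$ (Theorem~\ref{thm:rate}). Below this order, every valid confidence set has infinite expected length under some law. The first two terms are the known costs of many instruments and of nonparametric controls. The third is their interaction, and it never dominates when $b\ge1/4$.

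\item \textbf{Spectral bias correction.} The controls can bias the moments only in directions in which they predict the instrument. Under overlap, few directions are strongly predictable. These can be learned even when the assignment probabilities themselves cannot be estimated. Correcting the bias in those directions alone (Proposition~\ref{prop:bias}) produces the first entry of the minimum in \eqref{eq:rate}.

\item \textbf{Oracle inference without a product rate.} Let $K=o(n)$ grow polynomially and let the errors be nondegenerate. In the interior of the region where $C_n^*\asymp\sqrt K/n$, a corrected jackknife AR test has exact asymptotic size and the oracle detection rate. If $a>0$, it also has the local power of the jackknife AR test with known nuisances (Theorem~\ref{thm:oracle}). Its tuning does not use $a$ or $b$.
\end{itemize}

For example, take $K=n^{2/3}$, $a=0$ and $b$ slightly above $1/4$. The instrument's conditional mean then has no uniformly consistent estimator, and the best rate for the outcome nuisance is close to $n^{-1/6}$. The test nevertheless has exact asymptotic size and detects the effect at the same order of concentration as an oracle.

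\subsection{Related literature}

The jackknife AR statistic is due to Crudu, Mellace and S\'andor (2021) and Mikusheva and Sun (2022). The latter prove the $\sqrt K/n$ threshold, and Mikusheva and Sun (2024) add many linear controls that can be projected out exactly. Wang, Chan and Ye (2025) and Zhang, Li and Sun (2026) combine many weak moments with learned nuisances. They give sufficient conditions for asymptotic normality of a point estimator, with a concentration parameter of order at least $K$ and nuisance requirements that tighten as $K$ grows. We study the smallest concentration at which any procedure is informative. This threshold rises with $K$, but the smoothness needed to attain $\sqrt K/n$ falls. Kramer, Kennedy and Opper (2026) obtain minimax results for many treatment levels in a different model, where nuisance error rates are taken as given.

For fixed $K$, \eqref{eq:rate} is the square of the rate of Robins et al.\ (2008, 2009). We use their second-order bias estimates and their idea of correlated nuisance perturbations. We also use undersmoothed cross-fitting (Newey and Robins, 2018), density weighting (Fan and Li, 1996), and a decomposition of the random design into small connected components (Shen et al., 2020). One lemma adapts ideas on sparse random graphs from Feige and Ofek (2005) and Gu\'edon and Vershynin (2016). To our knowledge, the spectral correction, the interaction term and its lower bound are new.

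Section~\ref{sec:model} states the model and the threshold. Section~\ref{sec:inf} constructs the tests, and Section~\ref{sec:disc} concludes. Proofs are in Appendix~\ref{app}.

\section{Model and Identification}\label{sec:model}

\subsection{Setup}

We observe $n$ i.i.d.\ copies of $(Y,D,J,W)$. The outcome and treatment satisfy $|Y|,|D|\le1$, the controls $W\in[0,1]^d$ have density $p$, and $J\in\{1,\dots,K\}$ with $2\le K\le n$. The instrument $Z\in\mathbb R^K$ is $\sqrt K$ times the $J$th coordinate vector. Write
\[
q_j(w)=K\,P(J=j\mid W=w),\quad \pi_0(W)=\E[Z\mid W],\quad
\tilde Z=Z-\pi_0(W),\quad \Omega=\E[\tilde Z\tilde Z'].
\]

Fix $L\ge4$. For $\beta>0$, let $H^\beta$ contain the functions whose partial derivatives of order below $\beta$ are bounded by $L$, and whose derivatives of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. Let $H^0$ contain all measurable functions bounded by $L$. Fix $\beta_\pi\ge0$ and $\beta_g>0$, and put $a=\beta_\pi/d$, $b=\beta_g/d$ and $s=a+b$.

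\medskip\noindent\textbf{Condition D.} The functions $p,q_1,\dots,q_K$ take values in $[1/L,L]$. Each $q_j$ lies in $H^{\beta_\pi}$, and $p\in H^{\beta_\pi\vee\beta_g}$.

\medskip
None of these functions is known. When $\beta_\pi=0$, assignment is restricted only by overlap. The model $\mathcal P$ consists of Condition D and
\[
\E[D\mid J,W]=\gamma'Z+r(W),\qquad \E[Y\mid J,W]=\tau\gamma'Z+y(W),
\]
with $\tau\in\mathbb R$, $\sum_j\gamma_j=0$ and $r,y\in H^{\beta_g}$. Thus $Y=\tau D+(y-\tau r)(W)+\zeta$ with $\E[\zeta\mid J,W]=0$. The residualized concentration is $C=\gamma'\Omega\gamma$, as in Meng (2026).

For a candidate value $t$, set
\[
U=\frac{Y-tD}{1+|t|},\qquad \Delta_t=\frac{|\tau-t|}{1+|t|}.
\]
Under $\mathcal P$,
\begin{equation}\label{eq:U}
\E[U\mid J,W]=\theta'Z+g(W),\qquad \textstyle\sum_j\theta_j=0,\quad g\in H^{\beta_g},
\end{equation}
with $\theta=(\tau-t)\gamma/(1+|t|)$. Our tests are valid on the larger null class $\mathcal P_0(t)$, which requires only Condition D and \eqref{eq:U} with $\theta=0$. Validity therefore places no restriction on the first stage.

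We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants in $\lesssim$ depend only on $(d,L,\beta_\pi,\beta_g)$ unless stated otherwise.

\subsection{The identification threshold}

\begin{theorem}[Minimax identification threshold]\label{thm:rate}
Fix $\alpha,\varepsilon\in(0,1)$. There are positive constants $c,M,n_1$, depending only on $(\alpha,\varepsilon,d,L,\beta_\pi,\beta_g)$, such that the following hold for $n\ge n_1$ and $2\le K\le n$.
\begin{enumerate}
\item[(a)] There is a confidence set $\mathcal C_n$ with $P(t\in\mathcal C_n)\ge1-\alpha$ for all $t$ and all $P\in\mathcal P_0(t)$, and with
\[
P(t\in\mathcal C_n)\le\varepsilon\quad\text{whenever }P\in\mathcal P\text{ and }\Delta_t^2\,C\ge MC_n^*.
\]
If $b=1/4$, replace $MC_n^*$ by $MC_n^*\log^2n$.
\item[(b)] For each $\tau\in[-1,1]$, there is a finite family of laws in $\mathcal P$ with coefficient $\tau$, uniform $W$ and $C\ge cC_n^*$ that has the following property. Any confidence set with coverage at least $1-\alpha$ throughout $\mathcal P$ contains each $t\in\mathbb R$ with probability at least $1-\alpha-\varepsilon$, on average over the family. If $\alpha+\varepsilon<1$, its expected length is therefore infinite under some member.
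\end{enumerate}
\end{theorem}

To interpret the rate, define
\begin{equation}\label{eq:k}
k_1=n^{\frac2{1+2s}},\qquad k_2=(n^2/K)^{\frac1{1+4a}},\qquad k_3=(n^2/\sqrt K)^{\frac1{1+2s}},
\end{equation}
so that $C_n^*=\sqrt K/n+k_1^{-2s}+(k_2\vee k_3)^{-2s}$. Divide the covariate space into $k\ge n$ cubes. About $n^2/k$ pairs of observations share a cube, and nuisance variation inside the cubes can hide a signal of size $k^{-s}$. These pairs suffice to test one known direction if $k\lesssim k_1$, to learn the direction of the bias if $k\lesssim k_2$, and to test all $K$ directions at once if $k\lesssim k_3$. Detection requires the first task and either of the other two.

\subsection{When flexible controls are free}

Table~\ref{tab} evaluates \eqref{eq:rate} for unrestricted assignment. In its third row, the number of instruments does not affect the threshold at all.

\begin{table}[ht]
\centering
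\caption{Order of $C_n^*$ when $a=0$}\label{tab}
\begin{tabular}{lll}
\toprule
Smoothness & Number of instruments & $C_n^*$\\
\midrule
$b\ge1/2$ & any & $\sqrt K/n$\\
$1/4\le b<1/2$ & any & $\sqrt K/n+n^{-4b/(1+2b)}$\\
$b<1/4$ & $K\le n^{4b/(1+2b)}$ & $n^{-4b/(1+2b)}$\\
$b<1/4$ & $n^{4b/(1+2b)}\le K\le n^{8b/(1+4b)}$ & $(K/n^2)^{2b}$\\
$b<1/4$ & $K\ge n^{8b/(1+4b)}$ & $(\sqrt K/n^2)^{2b/(1+2b)}$\\
\bottomrule
\end{tabular}
\end{table}

For general $a$, suppose $\log K/\log n\to\kappa\in(0,1]$. Comparing exponents shows that $C_n^*\sim\sqrt K/n$ if
\begin{equation}\label{eq:free}
s>\frac{2-\kappa}{4},\qquad\text{or}\qquad b>\frac14\ \text{ and }\ s>\frac{2-\kappa}{4+2\kappa}.
\end{equation}
If \eqref{eq:free} fails even with weak inequalities, $C_n^*$ exceeds $\sqrt K/n$ by a power of $n$. By Theorem~\ref{thm:rate}(b), no valid procedure then attains the oracle rate. Undersmoothing alone covers the first part of \eqref{eq:free}. The spectral correction adds the second.

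\section{Estimation and Inference}\label{sec:inf}

\subsection{Cross-fitted moments}

Fix $t$. Split the data into auxiliary samples $I_0,\dots,I_3$, each of size $\nu\le n/8$, and an inference sample of size $n_0=n-4\nu$.

A \emph{resolution} is a number $k\in\{1,2^d,2^{2d},\dots\}$, identified with the partition of $[0,1]^d$ into $k$ equal cubes. Let $\PP_k$ be the Lebesgue $L^2$ projection onto functions that are polynomials of degree at most $d$ on each cube, and let $\QQ_k=\PP_{2^dk}-\PP_k$. The same symbols denote their kernels. The tuning parameters are two resolutions $k_0\le k_*$ and a number $R\ge1$. Sums over $k$ run over resolutions with $k_0\le k<k_*$.

Let $\omega$ be a weight computed from $I_0$, constant on the cubes of resolution $k_0$, with values in $[1/L,L]$. For $V\in\{1,U\}$, write $\bar V$ for the other element, and define
\[
f_V(w)=p(w)\E[V\mid W=w],\qquad F_V(w)=p(w)\E[ZV\mid W=w].
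\]
We fit the scalar functions and form residuals on the inference sample:
\[
\hat f_V(w)=\frac1\nu\sum_{i\in I_1}\PP_{k_0}(w,W_i)V_i,\qquad
e_i=\omega(W_i)\{U_i\hat f_1(W_i)-\hat f_U(W_i)\}.
\]
The instrument is not residualized. The mean of $Z_ie_i$ is $\Gamma_{k_0}$, where
\[
\Gamma_k=\int\omega\,(F_U\PP_kf_1-F_1\PP_kf_U).
\]
Under the null, $|\Gamma_k|\lesssim k^{-s}$. Raising $k_0$ above $n$ reduces this bias but inflates the variance of all $K$ moments.

\subsection{Spectral bias correction}

Moving up one resolution changes $\Gamma_k$ by $\delta_k^U-\delta_k^1$, where
\[
\delta_k^V=\int\omega\,(\QQ_kF_V)(\QQ_kf_{\bar V}).
\]
By Cauchy--Schwarz, $\delta_k^V$ can be large only in directions where the matrix
\[
A_k^V=\int(\QQ_kF_V)(\QQ_kF_V)'
\]
is large. This $K\times K$ matrix has bounded trace, so there are few such directions.

To learn them, take a Poisson$(k_0/2)$ number of observations from $I_2$. We use this step only when $k_0\le\nu$, so the draw exceeds $\nu$ with probability at most $e^{-k_0/6}$; in that event make no correction. If a cube $c$ of resolution $k$ contains exactly two of the drawn observations, $i$ and $j$, put
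\[
N_c=\tfrac12V_iV_j\QQ_k(W_i,W_j)(Z_iZ_j'+Z_jZ_i').
\]
Otherwise put $N_c=0$. Let $\hat A_k^V=8k_0^{-2}\sum_cN_c$, and define
\[
\eta_k=\frac{\sqrt{Kk}}{k_0},\qquad R_k=\left\lceil R\,2^{dj}/j^4\right\rceil\quad\text{when }k_*/k=2^{dj}.
\]
In the \emph{raw} version, $\Pi_k^V$ projects onto eigenvectors for the $R_k\wedge K$ largest eigenvalues of $\hat A_k^V$. The \emph{cleaned} version, which serves only to remove a logarithm, first replaces $\hat A_k^V$ by a minimizer of the convex program
\begin{equation}\label{eq:clean}
\min_{A\succeq0,\ \max_jA_{jj}\le L^4/K}\ \sup_{u\in\mathcal T}|u'(\hat A_k^V-A)u|,\qquad
\mathcal T=\{u:|u|\le1,\ K\eta_k|u|_\infty^2\le1\}.
\end{equation}

Finally, estimate the increments on $I_3$ and keep only their projections:
\[
\hat\delta_k^V=\frac1{\nu(\nu-1)}\sum_{i\ne j\in I_3}\omega(W_i)Z_iV_i\QQ_k(W_i,W_j)\bar V_j,\qquad
\psi_i=Z_ie_i+\sum_k(\Pi_k^U\hat\delta_k^U-\Pi_k^1\hat\delta_k^1).
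\]
Let $m$ be the mean of $\psi_i$ given the auxiliary data, and let $\Omega_\omega=\E[\omega(W)p(W)\tilde Z\tilde Z']$ with $\omega$ held fixed.

\begin{proposition}[Error of the corrected moment]\label{prop:bias}
Assume Condition D and \eqref{eq:U}, with $a,b\le1$, and condition on $\omega$. Let $\ell=1$ for the cleaned version and $\ell=\log(2K)$ for the raw version. There is a nonrandom $G\succeq0$ with $\|G\|\lesssim k_*^{-2a}$ such that $\mathcal E=|m-(\Omega_\omega+G)\theta|$ satisfies the following.
\begin{enumerate}
\item[(a)] If $k_*=k_0$, then $\E\,\mathcal E\lesssim k_0^{-s}+\nu^{-1/2}$.
\item[(b)] If $k_0<k_*$, $k_0\le\nu$ and $\eta_{k_*}\le1$, then, discarding the event that the Poisson draw exceeds $\nu$,
\[
\E\,\mathcal E\lesssim k_*^{-s}+\frac{\sqrt{Rk_*}}{k_0}
+\sum_k\min\{k^{-s},k^{-b}\sqrt{\ell\eta_k}\}
+|\theta|\sqrt{1/R+\ell\eta_{k_*}}.
\]
\end{enumerate}
\end{proposition}

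The variance term $\sqrt{Rk_*}/k_0$ does not involve $K$. When $k_0\asymp n$, we have $k^{-b}\sqrt{\eta_k}\asymp K^{1/4}n^{-1/2}k^{1/4-b}$. The square of $K^{1/4}n^{-1/2}$ is the oracle threshold, which explains why $b=1/4$ is critical for every $K$.

\subsection{Identification-robust inference}

With sums over the inference sample, define
\[
T=\frac{\sum_{i\ne j}\psi_i'\psi_j}{n_0(n_0-1)},\qquad
\hat S=\frac{\sum_{i\ne j}(Z_i'Z_j)^2e_i^2e_j^2}{n_0(n_0-1)},\qquad
\AR(t)=\frac{n_0T}{\sqrt{2\hat S}},
\]
where $\AR(t)=+\infty$ if $\hat S=0$. The set in Theorem~\ref{thm:rate}(a) compares $T$ with a conservative bound that depends on the smoothness. In the region \eqref{eq:free}, normal critical values suffice.

The benchmark is the full-sample jackknife AR statistic with known nuisances and known variance. With $\tilde U=U-\E[U\mid W]$ and $\Sigma=\Cov(\tilde Z\tilde U)$, it is
\[
\AR^\circ(t)=\frac{\sum_{i\ne j}\tilde U_i\tilde U_j\tilde Z_i'\tilde Z_j}{(n-1)\sqrt{2\tr\Sigma^2}}.
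\]
For the feasible statistic, use the raw version with $\nu=\lfloor n/\log n\rfloor$ and $R=\log n$. Let $k_0$ and $k_*$ be the largest resolutions not exceeding, respectively,
\[
\frac{n}{\log^2n}\qquad\text{and}\qquad k_0\vee\frac{(k_0\sqrt K)\wedge(k_0^2/K)}{\log^4n}.
\]
Let $1/\omega$ be the histogram of $W$ in $I_0$ at resolution $k_0$, clipped to $[1/L,L]$.

\begin{theorem}[Oracle inference]\label{thm:oracle}
Suppose $K=o(n)$, $\log K/\log n\to\kappa\in(0,1]$, and \eqref{eq:free} holds. Consider any sequence of values $t$ and laws $P$ along which $\Var(U\mid J,W)\ge1/L$.
\begin{enumerate}
\item[(a)] If $P\in\mathcal P_0(t)$, then $\AR(t)-\AR^\circ(t)\to_p0$ and $\AR(t)\Rightarrow N(0,1)$.
\item[(b)] If $P\in\mathcal P$, $a>0$ and $n\Delta_t^2C/\sqrt K$ is bounded, then $\AR(t)-\AR^\circ(t)\to_p0$ and
\[
\AR(t)-n|\Omega\theta|^2/\sqrt{2\tr\Sigma^2}\Rightarrow N(0,1).
\]
\item[(c)] If $P\in\mathcal P$ and $n\Delta_t^2C/\sqrt K\to\infty$, then $\AR(t)\to_p\infty$.
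\end{enumerate}
\end{theorem}

Since the sequences are arbitrary, $\{t:\AR(t)\le z_{1-\alpha}\}$ has asymptotic coverage $1-\alpha$ uniformly over these laws, at every instrument strength. Here $z_{1-\alpha}$ is the standard normal quantile.

\section{Discussion and Conclusion}\label{sec:disc}

Flexible controls have no population cost in concentration, but they can raise the concentration that inference requires. Theorem~\ref{thm:rate} measures that cost, and \eqref{eq:free} describes when it vanishes. The results also qualify the use of predictive fit as a diagnostic. The test in Theorem~\ref{thm:oracle} never predicts the instrument. In the last row of Table~\ref{tab}, a rate-optimal test uses $k_0\gg n$, so its nuisance fits are deliberately noisy.

The theory has several limits. A factor $\log^2n$ remains at $b=1/4$. We identify the strength at which confidence sets become informative, but not their optimal length far above that strength. The upper bounds use independent observations, overlap and a smooth covariate density, and they concern series fits rather than arbitrary learners. The tuning was chosen for the proofs, and we have not evaluated finite-sample performance.

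\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}

If $s\ge1/2$, then $C_n^*\asymp\sqrt K/n$ and \eqref{eq:free} holds. H\"older classes are nested up to constants, so in the upper bounds we may assume $a,b\le1$.

The kernels $\PP_k$ and $\QQ_k$ are $O(k)$ and vanish unless both arguments lie in the same cube of resolution $k$. For $k\ge k_0$, both operators commute with multiplication by $\omega$. By Taylor's theorem, $|(I-\PP_k)f|+|\QQ_kf|\lesssim k^{-\beta/d}$ for $f\in H^\beta$ and $0\le\beta\le d$.

Overlap gives $\E[ZZ'\mid W]=\operatorname{diag}(q_j)\preceq LI$. For any $\theta$ with $\sum_j\theta_j=0$,
\begin{equation}\label{eq:overlap}
\theta'\Cov(Z\mid W)\theta=\min_x\sum_jq_j(W)(\theta_j-x)^2\in[\,|\theta|^2/L,\ L|\theta|^2\,].
\end{equation}
Hence $|\theta|^2\asymp\Delta_t^2C$ under $\mathcal P$, and $|(\Omega_\omega+G)\theta|\ge L^{-3}|\theta|$ for every $G\succeq0$.

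Under \eqref{eq:U}, $\sqrt K|\theta_j|\le1+L$, and
\[
F_{1,j}=pq_j/\sqrt K,\qquad F_{U,j}=F_{1,j}(\sqrt K\theta_j+g),\qquad f_1=p,\qquad f_U=pg+\theta'F_1.
\]
In particular, $|F_{V,j}|\le L^2/\sqrt K$. If $\mathsf D_k$ is $I-\PP_k$ or $\QQ_k$, then uniformly in $w$,
\begin{equation}\label{eq:approx}
|\mathsf D_kF_1|\lesssim k^{-a},\quad |\mathsf D_kF_U|\lesssim k^{-(a\wedge b)},\quad
|\mathsf D_kf_1|\lesssim k^{-(a\vee b)},\quad |\mathsf D_k(pg)|\lesssim k^{-b}.
\end{equation}

We analyze the Poisson step as if $I_2$ were infinite. This changes the procedure only on the discarded event.

\begin{lemma}[Learning the bias directions]\label{lem}
Let $k\ge k_0$ and $\eta_k\le1$. Then $\lambda_k^V=\|(I-\Pi_k^V)A_k^V(I-\Pi_k^V)\|$ satisfies
\[
\E\lambda_k^V\lesssim\frac{\tr A_k^V}{R_k}+\min\{\tr A_k^V,\ \ell\eta_k\}.
\]
\end{lemma}

\begin{proof}
Drop the indices $V$ and $k$ from $A$, $\hat A$, $\Pi$ and $\eta$. The cubes contain independent samples, with Poisson sizes of mean $z_c=(k_0/2)\int_cp\lesssim k_0/k\le1$. Computing the probability of exactly two points gives
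\[
A^\flat:=\E\hat A=\sum_ce^{-z_c}\int_c(\QQ_kF_V)(\QQ_kF_V)'.
\]
Thus $e^{-L/2}A\preceq A^\flat\preceq A$. Suppose that $\Pi$ is computed from a symmetric matrix $\check A$ and that, for some random $\varrho\ge0$ with $\E\varrho\lesssim\ell\eta$,
\begin{equation}\label{eq:sandwich}
A^\flat\preceq2\check A+\varrho I,\qquad \check A\preceq2A^\flat+\varrho I.
\end{equation}
The $(R_k+1)$th eigenvalue of $A^\flat$ is at most $\tr A/R_k$. Applying the two inequalities in turn gives $\lambda_k^V\le e^{L/2}(4\tr A/R_k+3\varrho)$. Also $\lambda_k^V\le\tr A$, so the lemma follows. It remains to prove \eqref{eq:sandwich}.

\emph{Raw version.} Each summand $8k_0^{-2}N_c$ has norm $\lesssim Kk/k_0^2=\eta^2$ and is nonzero with probability $\lesssim k_0^2/k^2$. Since
\[
(Z_iZ_j'+Z_jZ_i')^2\preceq2K(Z_iZ_i'+Z_jZ_j'),
\]
the expected squares of the summands add to a matrix of norm $\lesssim\eta^2$. For independent centered symmetric matrices with norms at most $x$ and total variance of norm at most $v$, the expected norm of the sum is at most $\sqrt{2v\log(2K)}+x\log(2K)/3$ (Tropp, 2015, Theorem 6.1.1). Hence \eqref{eq:sandwich} holds with $\varrho=2\|\hat A-A^\flat\|$.

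\emph{Cleaned version.} For $u,v\in\mathcal T$, the variables $8k_0^{-2}u'N_cv$ are bounded by a multiple of $\eta/K$, and their variances sum to $O(\eta^2/K)$. Bernstein's inequality gives
\[
P\{|u'(\hat A-A^\flat)v|>x\eta\}\le2e^{-c'Kx}\qquad(x\ge1)
\]
for a constant $c'>0$. The symmetric convex body $\mathcal T$ has a $1/4$-net in its own norm with at most $9^K$ points. The supremum of a bilinear form over $\mathcal T^2$ is at most twice its maximum over pairs in this net. Therefore $\Xi=\eta^{-1}\sup_{u\in\mathcal T}|u'(\hat A-A^\flat)u|$ has $\E\Xi\lesssim1$.

By Bessel's inequality, $A^\flat$ is feasible in \eqref{eq:clean}. So every unit vector $u$ satisfies
\begin{equation}\label{eq:light}
|u'(\check A-A^\flat)u|\le2\Xi\eta\max\{1,K\eta|u|_\infty^2\}.
\end{equation}
Suppose $A^\flat-2\check A$ has an eigenvalue $\lambda>0$ with unit eigenvector $u$. Put $x=u'A^\flat u$ and $\check x=u'\check Au$, so that $x=\lambda+2\check x$. Both matrices are positive semidefinite with diagonal at most $L^4/K$, and so
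\[
\lambda|u_j|\le|(A^\flat u)_j|+2|(\check Au)_j|\le L^2K^{-1/2}(\sqrt x+2\sqrt{\check x}).
\]
As $\check x\le x/2$, this gives $K|u|_\infty^2\le6L^4x/\lambda^2$. Now \eqref{eq:light} yields
\[
x/2\le x-\check x\le2\Xi\eta\max\{1,\ 6L^4\eta x/\lambda^2\}.
\]
Either $\lambda\le x\le4\Xi\eta$ or $\lambda^2\le24L^4\Xi\eta^2$. The argument is symmetric in the two matrices, so \eqref{eq:sandwich} holds with $\varrho=(4\Xi+5L^2\sqrt\Xi)\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}

We have $\int\omega(F_Uf_1-F_1f_U)=\int\omega p^2\Cov(Z,U\mid W)=\Omega_\omega\theta$. Write $\mathsf D=I-\PP_{k_*}$ and $G=\int\omega(\mathsf DF_1)(\mathsf DF_1)'$. Then
\[
\Gamma_{k_*}=(\Omega_\omega+G)\theta-\int\omega(\mathsf DF_U)(\mathsf Df_1)+\int\omega(\mathsf DF_1)\,\mathsf D(pg).
\]
By \eqref{eq:approx}, the last two terms have norm $\lesssim k_*^{-s}$, and $\|G\|\lesssim k_*^{-2a}$.

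Given the auxiliary data, the mean of $Z_ie_i$ is
\[
\mu=\frac1\nu\sum_{j\in I_1}\{\PP_{k_0}(\omega F_U)(W_j)-U_j\PP_{k_0}(\omega F_1)(W_j)\}.
\]
Its summands have bounded Euclidean norm and mean $\Gamma_{k_0}$. Hence $\E|\mu-\Gamma_{k_0}|^2\lesssim1/\nu$, which proves (a).

For (b), telescoping gives
\[
|m-\Gamma_{k_*}|\le|\mu-\Gamma_{k_0}|+\sum_{k,V}|\Pi_k^V(\hat\delta_k^V-\delta_k^V)|+\sum_{k,V}|(I-\Pi_k^V)\delta_k^V|.
\]
For a unit vector $u$, the U-statistic $u'\hat\delta_k^V$ is unbiased for $u'\delta_k^V$. Its kernel has second moment $O(k)$, and both first-order projections have second moment $O(1)$. Its variance is thus $\lesssim1/\nu+k/\nu^2\lesssim k/k_0^2$. The projection $\Pi_k^V$ is independent of $I_3$ and has rank at most $R_k\lesssim R(k_*/k)/j^4$. So the first sum has expectation
\[
\lesssim\sum_k\frac{\sqrt{R_kk}}{k_0}\lesssim\frac{\sqrt{Rk_*}}{k_0}\sum_{j\ge1}j^{-2}.
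\]

For the second sum, Cauchy--Schwarz gives
\[
|(I-\Pi_k^V)\delta_k^V|\le L\sqrt{\lambda_k^V}\,\|\QQ_kf_{\bar V}\|_2.
\]
Split $f_U=pg+\theta'F_1$. By \eqref{eq:approx}, $\tr A_k^1\lesssim k^{-2a}$ and $\tr A_k^U\lesssim k^{-2(a\wedge b)}$. By Lemma~\ref{lem}, the terms involving $f_1$ and $pg$ each have expectation
\[
\lesssim k^{-s}R_k^{-1/2}+\min\{k^{-s},k^{-b}\sqrt{\ell\eta_k}\}.
\]
If $s<1/2$, then $\sum_kk^{-s}R_k^{-1/2}\lesssim k_*^{-s}\sum_jj^22^{dj(s-1/2)}\lesssim k_*^{-s}$. If $s\ge1/2$, this sum is $\lesssim k_0^{-1/2}$. Both $k_0^{-1/2}$ and $\nu^{-1/2}$ are at most $\sqrt{Rk_*}/k_0$.

Finally, by Cauchy--Schwarz and Bessel's inequality, the terms involving $\theta'F_1$ add to at most
\[
L\Big(\sum_k\lambda_k^1\Big)^{1/2}\|\theta'F_1\|_2\lesssim|\theta|\Big(\sum_k\lambda_k^1\Big)^{1/2}.
\]
Lemma~\ref{lem} gives $\E\sum_k\lambda_k^1\lesssim\sum_k(1/R_k+\ell\eta_k)\lesssim1/R+\ell\eta_{k_*}$. \qed

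\subsection{Proof of Theorem~\ref{thm:rate}(a)}

Let $\xi_i=\psi_i-m$, with average $\bar\xi$. Then
\begin{equation}\label{eq:hoeff}
T=|m|^2+2m'\bar\xi+\frac{\sum_{i\ne j}\xi_i'\xi_j}{n_0(n_0-1)}.
\end{equation}
We have $|e_i|\le\bar e(W_i)$, where $\bar e=L(|\hat f_1|+|\hat f_U|)$. Given the auxiliary data, $\Cov(\xi_i)\preceq vI$ with $v=L\int\bar e^2p$, and $\E v\lesssim1+k_0/\nu$. The conditional variance of $T$ is $\lesssim|m|^2v/n+Kv^2/n^2$. By the inequalities of Chebyshev and Markov, for each $\varepsilon_0>0$ there is $M_0$ such that, with probability at least $1-\varepsilon_0$,
\begin{equation}\label{eq:T}
\big|T-|m|^2\big|\le\tfrac12|m|^2+M_0(1+k_0/\nu)\sqrt K/n.
\end{equation}

Take $\varepsilon_0=(\alpha\wedge\varepsilon)/3$, $\omega=1$, $\nu=\lfloor n/8\rfloor$ and the cleaned version. We shall choose $R$ large and $c_1\le1$ small; constants may now depend on $\varepsilon_0$. Put $\bar k=n\vee k_3$ and $\underline k=k_1\wedge k_2$. We use the identities
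\begin{equation}\label{eq:ident}
k_1/n^2=k_1^{-2s},\qquad K/n^2=k_2^{-1-4a},\qquad \sqrt K\,k_3/n^2=k_3^{-2s}.
\end{equation}

\emph{Case 1: $c_1\underline k\le2^d\bar k$.} Take $k_0=k_*\asymp\bar k$. Either $\bar k\gtrsim k_1$ or $\bar k\gtrsim k_2\vee k_3$, so $\bar k^{-2s}\lesssim C_n^*$. Proposition~\ref{prop:bias}(a) gives $\E\,\mathcal E\lesssim\sqrt{C_n^*}$. The last term of \eqref{eq:T} is of order $\sqrt K\,\bar k/n^2$, which equals either $\sqrt K/n$ or $\bar k^{-2s}$. It is therefore $\lesssim C_n^*$.

\emph{Case 2: $c_1\underline k>2^d\bar k$.} Let $k_0$ and $k_*$ be the largest resolutions not exceeding $\nu$ and $c_1\underline k$. Then $k_*>k_0$, $k_2>k_3$ and $\eta_{k_*}\lesssim\sqrt{c_1}$, the last with a constant depending only on $d$. Choose $R$ and $c_1$ so that $\eta_{k_*}\le1$ and the last term in Proposition~\ref{prop:bias}(b), including its constant, is at most $\varepsilon_0L^{-3}|\theta|/2$. By \eqref{eq:ident}, $k_*^{-2s}+Rk_*/k_0^2\lesssim C_n^*$. The remaining term is
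\[
\lesssim K^{1/4}n^{-1/2}\sum_kk^{1/4-b}\lesssim
\begin{cases}
K^{1/4}n^{-1/2},&b>1/4,\\
K^{1/4}n^{-1/2}\log n,&b=1/4,\\
K^{1/4}n^{-1/2}k_2^{1/4-b}=k_2^{-s},&b<1/4.
\end{cases}
\]
The last term of \eqref{eq:T} is $\lesssim\sqrt K/n$.

Let $\bar C=C_n^*$, multiplied by $\log^2n$ if $b=1/4$. In both cases, for large $n$ and with probability at least $1-3\varepsilon_0$, \eqref{eq:T} holds and $\mathcal E\le M_1\bar C^{1/2}+L^{-3}|\theta|/2$. On this event, $T\le M_2\bar C$ if $\theta=0$. In general, \eqref{eq:overlap} gives $|m|\ge L^{-3}|\theta|/2-M_1\bar C^{1/2}$. Hence $T>M_2\bar C$ once $\Delta_t^2C\ge M\bar C$ with $M$ large. Take $\mathcal C_n=\{t:T\le M_2\bar C\}$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

\emph{The mean.} Put $\phi=K^{1/4}n^{-1/2}$. We claim that
\begin{equation}\label{eq:mean}
\mathcal E=o_p(\phi)+o_p(|\theta|).
\end{equation}
The tuning gives $k_*=n^{(1+\kappa/2)\wedge(2-\kappa)+o(1)}$. Either part of \eqref{eq:free} implies $s>1/4$ and $s>(2-\kappa)/(4+2\kappa)$, so $k_*^{-s}=o(\phi)$. Also $\nu^{-1/2}=o(\phi)$. This proves the claim when $k_*=k_0$.

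If $k_*>k_0$, then $Rk_*/k_0^2\lesssim\phi^2/\log n$ and $\ell\eta_{k_*}\lesssim1/\log n$. The sum in Proposition~\ref{prop:bias}(b) is $\lesssim k_0^{-s}=o(\phi)$ under the first part of \eqref{eq:free}. Under the second part, it is $\lesssim\phi\,n^{1/4-b+o(1)}=o(\phi)$. This proves \eqref{eq:mean}.

\emph{Part (c).} By \eqref{eq:overlap}, \eqref{eq:T} and \eqref{eq:mean}, $T/\phi^2\to_p\infty$. The conditional mean of $\hat S$ is at most $Kv^2=O_p(K)$. Hence $\AR(t)\to_p\infty$.

\emph{The numerator in (a) and (b).} Here $|\theta|=O(\phi)=o(1)$. Since $k_0/\nu\to0$, we have $\|\omega p-1\|_2\to_p0$ and $\|\hat f_V-f_V\|_2\to_p0$. Thus $|e_i-\tilde U_i|\le h(W_i)$ for a function $h$ of the auxiliary data with $\|h\|_2=o_p(1)$. Also $\|\Omega_\omega-\Omega\|=o_p(1)$. In (a), $\theta=0$, and in (b), $\|G\|\to0$. In both cases $|m-\Omega\theta|=o_p(\phi)$.

The oracle numerator has the decomposition \eqref{eq:hoeff}, with mean vector $\Omega\theta$ and centered terms $\xi_i^\circ=\tilde Z_i\tilde U_i-\Omega\theta$. Both linear terms are $O_p(\phi/\sqrt n)=o_p(\phi^2)$. The difference $\xi_i-\xi_i^\circ$ is the centered version of $Z_i(e_i-\tilde U_i)+\pi_0(W_i)\tilde U_i$. Its conditional second moment is $\lesssim K\|h\|_2^2+1=o_p(K)$.

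The covariance matrices of $\xi_i$ and $\xi_i^\circ$ have norm $O_p(1)$. On the inference sample, the two degenerate U-statistics therefore differ by a term with conditional variance $o_p(K/n^2)$, that is, by $o_p(\phi^2)$. Passing from $n_0$ to $n$ observations also changes the oracle's degenerate term by $o_p(\phi^2)$, because $n_0/n\to1$.

\emph{The denominator.} We have $\Omega/L\preceq\Sigma\preceq4LI$, so $\tr\Sigma^2\asymp K$ by \eqref{eq:overlap}. Let $\Sigma_1=\E[ZZ'\tilde U^2]$. The vectors $\pi_0(W)$ and $\E[Z\tilde U^2\mid W]$ have bounded norm, so $\Sigma-\Sigma_1$ has bounded Frobenius norm.

Given the auxiliary data, the diagonal matrix $\Sigma_e=\E[Z_iZ_i'e_i^2]$ satisfies $\|\Sigma_e-\Sigma_1\|=o_p(1)$, and $\hat S$ has mean $\tr\Sigma_e^2$. Rosenthal's inequality gives $\int\bar e^4=O_p(1)$. Since $P(J_i=J_j\mid W_i,W_j)\le L^2/K$, the conditional variance of $\hat S$ is $O_p(K^2/n+K^3/n^2)=o_p(K^2)$. Hence $\hat S/\tr\Sigma^2\to_p1$, and $\AR(t)-\AR^\circ(t)\to_p0$.

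\emph{Normality.} Theorem 1 of Hall (1984) states that a degenerate U-statistic with symmetric kernel $H$, divided by its standard deviation, is asymptotically standard normal if
\[
\frac{\E\big[\{\E[H_{13}H_{23}\mid O_1,O_2]\}^2\big]+n^{-1}\E H_{12}^4}{(\E H_{12}^2)^2}\to0,
\]
where $H_{ij}$ is the kernel evaluated at observations $O_i,O_j$. For $H_{12}=(\xi_1^\circ)'\xi_2^\circ$, the first expectation is $\tr\Sigma^4\lesssim K$, and the denominator is $(\tr\Sigma^2)^2\asymp K^2$. Moreover $|H_{12}|\lesssim K\mathbf 1\{J_1=J_2\}+1$, so $\E H_{12}^4\lesssim K^3$. The ratio is $O(1/K+K/n)\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}(b)}

For each term of $C_n^*$, we construct two finite mixtures of $n$-fold product laws within total variation distance $\varepsilon$. The first mixes laws with concentration of the stated order, and the second mixes laws with $\gamma=0$. A law with $\gamma=0$ belongs to $\mathcal P$ with every value of the coefficient. A valid set therefore contains each $t$ with probability at least $1-\alpha$ under the second mixture, and at least $1-\alpha-\varepsilon$ under the first. Applying this to the largest term proves (b).

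Throughout, $W$ is uniform and $D\in\{\pm1\}$. We draw $Y\in\{\pm1\}$ with $\E[Y\mid D,J,W]=\tau D$. Then $y=\tau r$, and it suffices to compare the laws of $(D,J,W)$.

We may take $K$ even. For odd $K$, use the construction for $K-1$ and relabel each case of examiner 1 as $K$ with probability $1/2$. This preserves concentration and total variation and keeps every $q_j$ in $[1/4,9/4]$. Recentering $\gamma$ shifts $r$ by a small constant.

Let $\sigma\in\{\pm1\}^K$ be uniform subject to $\sigma_{2j}=-\sigma_{2j-1}$. For an independent copy $\tilde\sigma$, the overlap $\rho=\sigma'\tilde\sigma/K$ is an average of $K/2$ independent signs. Hence
\begin{equation}\label{eq:mgf}
\E e^{x\rho}\le e^{x^2/K},\qquad \E e^{x\rho^2}\le(1-4x/K)^{-1/2}\quad(0\le x<K/4),
\end{equation}
where the second bound follows from the first by Gaussian integration. Densities of $(J,D)$ are taken relative to the uniform distribution, and $c_0$ is a small constant.

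\paragraph{The term $\sqrt K/n$.} Compare the density $1+\vartheta\sigma_JD$, where $\vartheta^2=c_0^2\sqrt K/n$, with the density $1$. The concentration is $\vartheta^2$. The chi-square divergence of the mixture is $\E(1+\vartheta^2\rho)^n-1\le e^{c_0^4}-1$, which is small.

\paragraph{Alternatives for the other terms.} Choose a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\varphi(x-z)^2=1$. For a real $k\ge n$ and independent uniform signs $X_z$, define
\[
\chi(w)=\sum_zX_z\varphi(k^{1/d}w-z).
\]
Then $|\chi|\le2^{d/2}$, $\E\chi(w)=0$ and $\E\chi(w)^2=1$. Put
\[
A=c_0k^{-a},\qquad B=c_0k^{-b},\qquad \vartheta=AB,\qquad B_1=B(1-A^2).
\]
Under the alternative, $q_j=1+A\sigma_j\chi$ and $\E[D\mid J,W]=\vartheta\sigma_J-B\chi(W)$. For small $c_0$, these laws lie in $\mathcal P$, and $C\ge\vartheta^2/L\asymp k^{-2s}$. The density of $(J,D)$ given $W$ is
\begin{equation}\label{eq:factor}
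(1+A\sigma_J\chi)(1+\vartheta\sigma_JD-BD\chi)
=1+A\sigma_J\chi-B_1D\chi+\vartheta\sigma_JD(1-\chi^2).
\end{equation}
Its average over the signs $X_z$ is $1$. Thus the nuisance variation exactly cancels the first stage in any single observation.

Condition on $W_1,\dots,W_n$, and join $i$ and $j$ if $|W_i-W_j|_\infty<2k^{-1/d}$. Distinct components of this graph depend on disjoint sets of signs $X_z$. For a component $\mathcal G$, let $p_{\sigma,\mathcal G}$ be the product of \eqref{eq:factor} over $i\in\mathcal G$, averaged over those signs. Below, $M_3$ is a sufficiently large constant depending only on $d$, and
\[
\Lambda=\sum_{\mathcal G:\,|\mathcal G|\ge2}M_3^{|\mathcal G|}.
\]
Counting spanning trees, the expected number of components of size $l$ is at most
\[
\binom nl\,l^{\,l-2}(4^d/k)^{l-1}\le(en)^l(4^d/k)^{l-1}.
\]
So $\E\Lambda\lesssim n^2/k$ if $k\ge M_4n$ for a large constant $M_4$. With probability at least $1-\varepsilon/2$, we then have $\Lambda\lesssim n^2/(k\varepsilon)$. It suffices to make the conditional chi-square divergence small on this event. Both null mixtures below have component densities at least $2^{-|\mathcal G|}$ when $c_0$ is small.

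\paragraph{The term $k_1^{-2s}$.} Fix $\sigma$ and take $k=M_4(n\vee k_1)$. Under the null, keep the same $q_j$ and let $\E[D\mid J,W]=-B_1\tilde\chi(W)$, where $\tilde\chi$ is an independent copy of $\chi$. With $\chi_i=\chi(W_i)$, the null component density is
\[
p_{0,\mathcal G}=\E_X\prod_{i\in\mathcal G}(1+A\sigma_{J_i}\chi_i)\cdot\E_X\prod_{i\in\mathcal G}(1-B_1D_i\chi_i).
\]
It equals $p_{\sigma,\mathcal G}$ for singletons. In general, view $p_{\sigma,\mathcal G}-p_{0,\mathcal G}$ as a polynomial in $(A,B_1,\vartheta)$. It vanishes when $\vartheta=A=0$ and when $\vartheta=B_1=0$, so every monomial is divisible by $\vartheta$ or by $AB_1$. The sum of its absolute coefficients is at most exponential in $|\mathcal G|$.

The component divergence is therefore at most $M_3^{|\mathcal G|}\vartheta^2$, and the full divergence is at most $e^{\Lambda\vartheta^2}-1$. By \eqref{eq:k}, $\Lambda\vartheta^2\lesssim c_0^4/\varepsilon$, which is small for small $c_0$. This gives the lower bound $(n\vee k_1)^{-2s}$. If $k_1<n$, then $k_1^{-2s}\le1/n$ by \eqref{eq:ident}, and the first construction already suffices.

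\paragraph{The term $(k_2\vee k_3)^{-2s}$.} Now mix over $\sigma$ and take $k=M_4(n\vee k_2\vee k_3)$. Under the null, $J$ is uniform and $\E[D\mid J,W]=-B_1\chi(W)$. Expanding \eqref{eq:factor} gives
\[
p_{\sigma,\mathcal G}=\sum_{S\subseteq\mathcal G}c_S(D)\prod_{i\in S}\sigma_{J_i},\qquad
c_S=\E_X\prod_{i\in S}\{A\chi_i+\vartheta D_i(1-\chi_i^2)\}\prod_{i\in\mathcal G\setminus S}(1-B_1D_i\chi_i).
\]
The null component density is exactly $c_\emptyset$. Up to a factor exponential in $|\mathcal G|$, we have $|c_S|\le A^2$ for $|S|\ge2$. Up to the same factor, $|c_S|\le\vartheta$ for $|S|=1$, because the only term without a factor $\vartheta$ or $AB_1$ is $A\,\E_X\chi_i=0$.

Both $\sigma$ and $\tilde\sigma$ sum to zero, so integration over the $J_i$ removes all cross terms:
\[
\int\frac{p_{\sigma,\mathcal G}\,p_{\tilde\sigma,\mathcal G}}{c_\emptyset}
=\sum_{S\subseteq\mathcal G}\rho^{|S|}\int\frac{c_S^2}{c_\emptyset}
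\le1+x_{\mathcal G}\,\rho+M_3^{|\mathcal G|}A^4\rho^2.
\]
Here $x_{\mathcal G}\in[0,M_3^{|\mathcal G|}\vartheta^2]$ does not depend on $\sigma$ or $\tilde\sigma$. For singletons the left side is $1$. Multiply over components, and apply Cauchy--Schwarz and \eqref{eq:mgf}. One plus the chi-square divergence is then at most
\[
\E\exp\Big(\rho\sum_{\mathcal G}x_{\mathcal G}+\Lambda A^4\rho^2\Big)
\le\exp\Big(\frac{2\Lambda^2\vartheta^4}{K}\Big)\Big(1-\frac{8\Lambda A^4}{K}\Big)^{-1/4}.
\]
Since $k\ge k_3$, we have $\Lambda\vartheta^2/\sqrt K\lesssim c_0^4/\varepsilon$. Since $k\ge k_2$, we have $\Lambda A^4/K\lesssim c_0^4/\varepsilon$. The divergence is small for small $c_0$, which gives the lower bound $(n\vee k_2\vee k_3)^{-2s}$. If $k_2\vee k_3<n$, then $(k_2\vee k_3)^{-2s}\le k_3^{-2s}\le\sqrt K/n$ by \eqref{eq:ident}, and the first construction again suffices. \qed

\section*{References}
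\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Crudu, F., G. Mellace and Z. S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37, 281--310.

Fan, Y. and Q. Li (1996). Consistent model specification tests: omitted variables and semiparametric functional forms. \emph{Econometrica} 64, 865--890.

Feige, U. and E. Ofek (2005). Spectral techniques applied to sparse random graphs. \emph{Random Structures \& Algorithms} 27, 251--275.

Gu\'edon, O. and R. Vershynin (2016). Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields} 165, 1025--1049.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

Kramer, P., E. H. Kennedy and I. M. Opper (2026). Causal inference with high-dimensional treatments. arXiv:2602.21423.

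Meng, A. (2026). Weak-instrument inference and model diagnostics in double machine learning for linear instrumental variable models. arXiv:2611.10863.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. \emph{Econometrics Journal} 27, C1--C28.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics} 48, 3589--3618.

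Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning} 8, 1--230.

Wang, R., K. C. G. Chan and T. Ye (2025). GMM with many weak moment conditions and nuisance parameters: general theory and applications to causal inference. arXiv:2505.07295.

Zhang, D., X. Li and B. Sun (2026). Multi-task learning for high-dimensional regression with many weak instruments. arXiv:2504.18107.

\endgroup
\end{document}
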